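# Loss of Regularity for Polynomials in Monotone Independent Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banna and Tseng (2023) computed the distributions of linear spans of $ab$ and $ba$ for monotone independent $a$ and $b$. In the self-adjoint case these are, away from $0$, as regular as the distribution of $a$. We show how much is lost for more general polynomials in bounded self-adjoint elements. First, we construct $a$ and $b$ with absolutely continuous distributions, and eight bounded Borel functions $f_j$, such that $b+\sum\pm f_j(b)af_j(b)^*$ has a singular continuous component. Thus spectral averaging fails for an indefinite finite rank perturbation of an absolutely continuous operator. Second, when $a$ has a bounded density and the distribution of $b$ is $\alpha$-Hölder, $0<\alpha<1$, we find the exact worst Hölder index of such sums in terms of $\alpha$ and the signs. Third, for ordinary self-adjoint polynomials of degree $d$ in two monotone independent elements with bounded densities, the worst Hölder index, apart from a possible atom at $p(0,0)$, lies between $6^{-d}/(46d^2)$ and $6\cdot3^{-d/4}$. For classical independence it is $1/d$.

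## 1. Introduction

Each notion of independence in non-commutative probability determines the distribution of a polynomial from the distributions of its arguments. For monotone independence, sums were treated by Muraki [Mu]. Banna and Tseng [BT], adapting a method of Arizmendi and Celestino [AC], treated the commutator, the anti-commutator and all linear spans of $ab$ and $ba$. They also gave a moment formula for sums $\sum b_jy_jb_j'$, where the $b_j,b_j'$ come from the algebra of $b$ and each word $y_j$ begins and ends with $a$. A computational method in the wider c-free setting appears in [CLSz].

When no formula is available, one asks at least for regularity. A non-constant polynomial of degree $d$ in classically independent bounded variables with bounded densities has a $1/d$-Hölder distribution [CW]. Under finite free Fisher information, Banna and Mai [BM], following [CS], obtained the exponent $2/(3(2^d-1))$. In the monotone case, [BT, Theorem 3.1] shows that a self-adjoint linear span is distributed as a mixture of two dilates of $a$, so nothing is lost away from $0$.

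Our purpose is to show how far this extends. For $a\prec b$, consider
$$p=f_0(b)+\sum_{j=1}^n\varepsilon_j\,f_j(b)\,a\,f_j(b)^*,\qquad \varepsilon_j=\pm1,\quad n\ge1,\tag{1.1}$$
where the $f_j$ are bounded Borel functions and $f_0$ is real. We say that $p$ has *type* $(n_+,n_-)$ if $n_\pm$ of the signs equal $\pm1$. Without $f_0(b)$, this is a sum of the form in [BT, Remark 3.5], and its distribution is again a finite mixture of dilates of that of $a$. The extra term changes the situation completely.

In Theorem 3.1 we construct $p$ of type $(4,4)$, with $f_0(b)=b$, whose distribution has a singular continuous component, although $a$ is uniformly distributed and $b$ has a density. In Theorem 4.1 we find the smallest Hölder index of (1.1) when $a$ has a bounded density and $f_0(b)$ has an $\alpha$-Hölder distribution, $0<\alpha<1$. For $\alpha\le1/2$ and $k=\min(n_+,n_-)$, it equals
$$\Big(\frac{\alpha}{2-\alpha}\Big)^{k+1}\ \text{ if }n_+\ne n_-,\qquad\quad \alpha\Big(\frac{\alpha}{2-\alpha}\Big)^{k}\ \text{ if }n_+=n_-.$$
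In Theorem 5.1 we turn to ordinary polynomials in two elements with bounded densities. Apart from a possible atom at $p(0,0)$, the worst index in degree $d$ is $e^{-\Theta(d)}$, so the Carbery–Wright exponent has no monotone analogue of polynomial size.

Our approach uses the known connection between monotone independence and rank one perturbations [H, CLS]. It expresses the distribution of (1.1) as an average of spectral measures of $H_0+tK$, with $K$ of finite rank. For $K\ge0$, such averages are governed by spectral averaging; see [SW, Ma] for rank one, [LT] for finite rank and [LST] for general $K\geq0$. Gesztesy, Naboko and Nichols [GNN] showed by a $3\times3$ example that, for indefinite $K$, an eigenvalue of $H_0$ may persist for all $t$, with an eigenvector affine in $t$. We use such eigenvectors as building blocks, but in our example $H_0$ has no singular spectrum at all. The orthogonality relation in the proof of Theorem 4.1 is a quantitative form of one used in [Fr, GNN].

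## 2. Preliminaries

### 2.1. Monotone Independence

Throughout, $\varphi$ is a normal state on a von Neumann algebra, $a$ and $b$ are bounded self-adjoint elements, and $\mu_x$ is the distribution of a self-adjoint element $x$.

**Definition 2.1.** We write $a\prec b$ if
$$\varphi(b_0a^{m_1}b_1\cdots a^{m_r}b_r)=\varphi(a^{m_1+\dots+m_r})\varphi(b_0)\cdots\varphi(b_r)$$
for all $m_i\ge1$ and all bounded Borel functions $b_i$ of $b$.

Let $P$ be the projection of $L^2(\mu_b)$ onto the constant function $1$. The operators $t\otimes P$ and $I\otimes x$ on $L^2(\mu_a)\otimes L^2(\mu_b)$ satisfy Definition 2.1 in the state given by $1\otimes1$. Hence any two compactly supported distributions occur. Comparing moments, we get
$$\mu_p=\int\mu_t\,d\mu_a(t)\tag{2.1}$$
for every self-adjoint polynomial $p$ in $a$ and functions of $b$. Here $\mu_t$ is the spectral measure at $1$ of the operator $H_t$ obtained from $p$ by substituting $tP$ for $a$ and multiplication by $x$ for $b$.

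Inner products are linear in the first variable, and $fg^*$ denotes the operator $v\mapsto\langle v,g\rangle f$. For (1.1),
$$H_t=H_0+tK,\qquad H_0=f_0,\quad K=\Gamma^*J\Gamma,\quad \Gamma v=(\langle v,f_j\rangle)_{j=1}^n,\quad J=\operatorname{Diag}(\varepsilon_j).$$

**Proposition 2.2.** If the distributions of $a$ and $f_0(b)$ have no atoms, then neither does that of (1.1).

*Proof.* An atom $\lambda$ would be an eigenvalue of $H_t$ for infinitely many $t$. Take eigenvectors $v_0,\dots,v_n$ for distinct non-zero $t_0,\dots,t_n$. Since $H_0$ has no eigenvalues, $\Gamma v_i\ne0$. Choose a shortest non-trivial relation $\sum c_it_i\Gamma v_i=0$, and $j$ with $c_j\neq0$. Then $(H_0-\lambda)\sum c_iv_i=0$, so $\sum c_iv_i=0$. Hence $\sum c_i(t_i-t_j)\Gamma v_i=0$ is a shorter non-trivial relation, a contradiction. ∎

### 2.2. Hölder Continuity

A finite measure $\mu$ is *$\theta$-Hölder* if $\mu(I)\le C|I|^\theta$ for all intervals $I$. Its *Hölder index* $\operatorname{Hol}(\mu)$ is the supremum of such $\theta\in[0,1]$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $p,\mu_a,\mu_b$, but not on the intervals, scales or values of $t$ under consideration.

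We use the following consequence of the Remez inequality. On a fixed bounded interval, if a polynomial $h$ of degree at most $j$ has coefficient norm $\gtrsim1$, then
$$|\{|h|\le s^j\}|\lesssim s.\tag{2.2}$$

**Proposition 2.3.** Suppose that $\mu_a$ has a density bounded below on $[1/2,1]$ and that $\mu_p$ is $\theta$-Hölder. Suppose that for every $t$ in an interval $T\subset[1/2,1]$ there is $v$ with $\|v\|\lesssim1$, $\|H_tv\|\lesssim\epsilon$ and $|\langle v,1\rangle|^2\gtrsim w$. Then $w|T|\lesssim\epsilon^\theta$.

*Proof.* We have
$$w\lesssim\|(H_t-i\epsilon)v\|^2\,\|(H_t+i\epsilon)^{-1}1\|^2\lesssim\int\frac{\epsilon^2}{x^2+\epsilon^2}\,d\mu_t(x).$$
Integrate over $T$, use (2.1), and sum over the dyadic regions $|x|\le2^m\epsilon$. ∎

## 3. Singular Continuous Distributions

**Theorem 3.1.** There are a compactly supported absolutely continuous probability measure $\mu_b$, bounded Borel functions $f_1,\dots,f_8$ and a compact Lebesgue null set $E$ with the following property. If $a\prec b$ and $a$ is uniformly distributed on $[0,1]$, then
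$$p=b+\sum_{j=1}^4f_j(b)af_j(b)^*-\sum_{j=5}^8f_j(b)af_j(b)^*$$
has a distribution without atoms, and $\mu_p(E)>0$.

By (2.1), this gives the following.

**Corollary 3.2.** There are a bounded self-adjoint $H_0$ with purely absolutely continuous spectrum, a self-adjoint $K$ of rank at most $8$ and a compact null set $E$ such that $1_E(H_0+tK)\ne0$ for all $t$ in a set of positive measure.

**Remark 3.3.** Both signs are needed. If $K\ge0$ has finite rank, [LT, Theorem 4.1] shows that for almost every $t$ the projection $1_E(H_t)$ vanishes on the cyclic subspace generated by the range of $K$. On its orthogonal complement, $H_t=H_0$. We do not claim that the $f_j$ in Theorem 3.1 can be polynomials.

We construct finite systems with eigenvalues that do not move with $t$, and split these eigenvalues repeatedly. Their total weight will disappear at $t=0$ but survive on average.

**The weights.** For $\zeta=x+iy$ with $y>0$, put $P_\zeta(t)=y/((t-x)^2+y^2)$. A *Lorentzian* with *pole* $\zeta$ is a function $mP_\zeta$ with $m>0$. Its reciprocal is a positive quadratic polynomial. A *move* on a finite family of Lorentzians either deletes a member, or splits a member $w_0$ into four Lorentzians such that, for some $\delta>0$,
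$$w_1+w_2+w_3+w_4\le(1-\delta)w_0\quad\text{on }\mathbb R.$$

**Proposition 3.4.** Starting from $\{P_{2+i/2}\}$, there is a sequence of moves such that the sums $s_N$ of the successive families decrease to a function $s$ with $s(0)=0$ and $\int_0^4s(t)\,dt>0$.

*Proof.* Let $\Delta=\{x+iy:0<y<1-|x-2|\}$ and $\psi(x+iy)=(1-y)^2-(x-2)^2$. Then $0<\psi<1$ on $\Delta$, and $\psi$ vanishes on the two slanted sides. Moreover, $\psi(\zeta)$ is the mean of $\psi$ over the four points $\zeta'=\zeta\pm h,\ \zeta\pm ih$.

Suppose that all current poles are dyadic points of $\Delta$ at height $2^{-n}$. The function $P_\zeta(t)$ is positive and harmonic in $\zeta$. By Harnack's inequality and interior estimates, its fourth derivatives near a point $\zeta$ of height at least $2^{-n-1}$ are bounded by a constant times $P_\zeta(t)$, uniformly in $t$. Taylor's formula gives, for small $h$,
$$\tfrac14\sum P_{\zeta'}\le(1+C_nh^4)P_\zeta .$$
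So we may split $mP_\zeta$ into the four functions $\frac m4(1-2C_nh^4)P_{\zeta'}$.

Choose a dyadic $h$ so small that all poles lie in $h\mathbb Z+ih\mathbb Z$, and carry out $h^{-3}$ rounds. In each round, split every member whose pole lies in $\Delta$ above height $2^{-n-1}$. Afterwards, delete all members except those with a pole in $\Delta$ at height $2^{-n-1}$.

The poles perform a simple random walk, stopped on reaching that height or a slanted side; it cannot jump over either. As $h\to0$, the probability of not stopping within $h^{-3}$ steps tends to $0$, and $(1-2C_nh^4)^{h^{-3}}\to1$. Since $\psi$ is a martingale along the walk, a small $h$ makes $\sum m\psi(\zeta)$ decrease by at most $2^{-n-3}$.

Do this for $n=1,2,\dots$. Initially $\sum m\psi(\zeta)=1/4$, so $1/8\le\sum m\le1$ at the end of every stage. For $\zeta\in\Delta$ we have $P_\zeta(0)\le\operatorname{Im}\zeta$ and $\int_0^4P_\zeta\ge\pi/2$. Both assertions follow. ∎

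**The operators.** Let $J=\operatorname{Diag}(I_4,-I_4)$.

**Definition 3.5.** A *realization* of a finite family $(w_j)$ of Lorentzians consists of:

- a finite-dimensional Hilbert space $\mathcal X$;
- a self-adjoint $A$ on $\mathcal X$, a map $\Gamma:\mathcal X\to\mathbb C^8$ and a vector $\xi\in\mathcal X$, all of norm less than $1$;
- distinct real numbers $\lambda_j$, and linearly independent vectors $y_j,y_j'$ with span $S$.

With $K=\Gamma^*J\Gamma$ and $u_j=\Gamma y_j$, we require:

**(R1)** $Ay_j=\lambda_jy_j$, $\ Ay_j'=\lambda_jy_j'-Ky_j$, $\ \Gamma y_j'=0$, $\ u_j\ne0$, and $\|y_j+ty_j'\|^2=1/w_j(t)$ for real $t$.

**(R2)** $\xi\perp S$, and $\Gamma^*c\notin S$ for every $c\ne0$.

**(R3)** Every eigenvector of $A$ orthogonal to $\xi$ is a multiple of some $y_j$.

By (R1), $y_j+ty_j'$ is an eigenvector of $A+tK$ with eigenvalue $\lambda_j$ for every $t$.

**Proposition 3.6.** (a) Let $y_j,y_j'$ be linearly independent, with $\Gamma y_j'=0$ and $u_j=\Gamma y_j$, and let the $\lambda_j$ be real. Define $L:S\to\mathcal X$ by $Ly_j=\lambda_jy_j$ and $Ly_j'=\lambda_jy_j'-Ky_j$. Then $L$ is symmetric if and only if, for all $i,j$,
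$$(\lambda_i-\lambda_j)\langle y_i,y_j\rangle=(\lambda_i-\lambda_j)\langle y_i',y_j'\rangle=0,\qquad(\lambda_i-\lambda_j)\langle y_i',y_j\rangle=\langle Ju_i,u_j\rangle.\tag{3.1}$$
In that case, every self-adjoint $A$ is within $3\|L-A|_S\|$ of a self-adjoint extension of $L$.

(b) If all requirements of Definition 3.5 except (R3) hold, then arbitrarily small changes of $A$ and $\xi$ give a realization.

*Proof.* (a) Testing symmetry on the basis gives (3.1). Let $P_S$ be the projection onto $S$ and $R=(L-A)P_S$. Then $P_SR$ is self-adjoint, and $A+R+R^*-P_SR$ is the required extension.

(b) The span $S_0$ of the $y_j$ reduces $A$. We claim that no eigenvector $e\in S_0^\perp$ lies in $S$. Otherwise, write $e\in\sum\beta_jy_j'+S_0$ and $Ae=\lambda e$. By (R1), $\Gamma^*J\sum\beta_ju_j\in S$, so $\sum\beta_ju_j=0$ by (R2). Then $\sum\beta_j(\lambda_j-\lambda)y_j'\in S_0$, so at most one $\beta_j$ is non-zero. Since $u_j\ne0$, all of them vanish, and $e\in S_0\cap S_0^\perp=\{0\}$.

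Thus each eigenspace in $S_0^\perp$ fails to be orthogonal to some $\phi\in S^\perp$. If its dimension exceeds one, adding a small multiple of $\phi\phi^*$ to $A$ splits the eigenvalue, by first order perturbation theory, and preserves (R1). After finitely many such steps, $A$ has simple spectrum on $S_0^\perp$. By the claim, a generic $\xi\in S^\perp$ is orthogonal to none of the eigenvectors in $S_0^\perp$. This gives (R3). ∎

**Proposition 3.7.** Given a realization and a move applied to the member $w_0$, the new family has realizations on a space $\mathcal X\oplus\mathcal X'$ whose data are arbitrarily close to $(A\oplus\lambda_0I,\ \Gamma\oplus0,\ \xi\oplus0)$. The new $\lambda_j$ and $u_j$ are arbitrarily close to those of the members from which they come.

*Proof.* For a deletion, forget $y_0,y_0'$ and apply Proposition 3.6(b).

For a splitting, index the four new members by $r,r'\in\{1,2,3,4\}$ and the untouched members by $j$. Put $q_r=1/w_r$, $q_0=1/w_0$ and $Q_{rr'}=\delta_{rr'}q_r-q_0$. By the Cauchy–Schwarz inequality,
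$$q_0\Big|\sum c_r\Big|^2\le(1-\delta)\sum q_r|c_r|^2 .$$
Hence $Q(t)\ge\delta'(1+t^2)I$ for some $\delta'>0$.

A matrix polynomial of degree two that is positive semidefinite on $\mathbb R$ equals $F(t)^*F(t)$ for some $F$ of degree at most one [Y]. Apply this to $Q-\delta'(1+t^2)I$, and represent $\delta'(1+t^2)I$ with eight further orthogonal vectors. We obtain linearly independent $e_r,e_r'$ in a space $\mathcal X'$ such that $\langle e_r+te_r',e_{r'}+te_{r'}'\rangle=Q_{rr'}(t)$.

Set $y_r=y_0+e_r$ and $y_r'=y_0'+e_r'$. Then
$$\langle y_r+ty_r',\,y_{r'}+ty_{r'}'\rangle=\delta_{rr'}q_r(t).\tag{3.2}$$
Together with the untouched vectors, these form a basis of a space $S'\subset S\oplus\mathcal X'$. They satisfy (R1) and (R2) for $(A\oplus\lambda_0I,\Gamma\oplus0,\xi\oplus0)$, with $\lambda_r=\lambda_0$ and $u_r=u_0$. It remains to separate the four eigenvalues.

By (3.2), the matrix $Z_{rr'}=(r-r')\langle y_r',y_{r'}\rangle$ is Hermitian. Its trace is zero, so it has at most three eigenvalues of each sign. By (3.1), $\langle Ju_0,u_0\rangle=0$, so the $J$-orthogonal complement of $u_0$ contains a subspace of signature $(3,3)$. We may therefore choose $\omega_r\in\mathbb C^8$ with
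$$\langle J\omega_r,u_0\rangle=0,\qquad\langle J\omega_r,\omega_{r'}\rangle=Z_{rr'}.$$
Redefine
$$\lambda_r=\lambda_0+\epsilon r,\qquad u_r=u_0+\sqrt\epsilon\,\omega_r .$$

With these values, (3.1) holds exactly for two new members and for two untouched members. For a mixed pair, the first two relations hold because $\lambda_j\ne\lambda_0$. The third holds, in both orders, after changing $\langle y_r',y_j\rangle$ and $\langle y_j',y_r\rangle$ by $O(\sqrt\epsilon)$.

The Gram matrix of our basis is positive definite. So the modified matrix is the Gram matrix of another basis of $S'$, at distance $O(\sqrt\epsilon)$, and the norms in (R1) are unchanged. Change $\Gamma$ on $S'$ by $O(\sqrt\epsilon)$ so that it sends each new basis vector $y$ to the prescribed $u$, and each $y'$ to $0$. Proposition 3.6(a) now gives an $O(\sqrt\epsilon)$ change of $A\oplus\lambda_0I$ that satisfies (R1). Condition (R2) persists for small $\epsilon$, and Proposition 3.6(b) supplies (R3). ∎

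*Proof of Theorem 3.1.* **Step 1: the measures of a realization.** Let $\varsigma$ be the semicircle law on $[-2,2]$ and $G(z)=\int(x-z)^{-1}d\varsigma(x)$. This function is continuous on the closed upper half-plane, and $|G|\le1$. On $\mathbb R$, its imaginary part is positive exactly on $(-2,2)$.

On $\mathcal X\oplus L^2(\varsigma)$ put $\hat A=(A\oplus x)+\xi1^*+1\xi^*$, so that $\|\hat A\|\le3$. Extend $\Gamma$ by zero. Let $\mathbf M_t(\cdot)=\Gamma1_{(\cdot)}(\hat A+tK)\Gamma^*$, and let $M_t(z)=\int(x-z)^{-1}d\mathbf M_t(x)$. The Schur complement formula and the resolvent identity give
$$M_0(z)=\Gamma B(z)^{-1}\Gamma^*,\quad B(z)=A-z-G(z)\xi\xi^*,\qquad M_t=M_0(I+tJM_0)^{-1}.\tag{3.3}$$
Since $y_j+ty_j'$ is also an eigenvector of $\hat A+tK$,
$$\operatorname{Tr}\mathbf M_t(\{\lambda_j\})\ge|u_j|^2w_j(t).\tag{3.4}$$

Suppose that $B(x)e=0$ with $x$ real and $e\ne0$. The norm bounds force $|x|<2$. Taking the imaginary part of $\langle B(x)e,e\rangle$ gives $e\perp\xi$, so $Ae=xe$. By (R3), $e$ is a multiple of some $y_j$. Consequently
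$$\mathbf M_0=\sum_jw_j(0)\,u_ju_j^*\,\delta_{\lambda_j}+W(x)\,dx,$$
where, for $x\notin\{\lambda_j\}$,
$$W(x)=\pi^{-1}\operatorname{Im}G(x)\,\big(\Gamma B(x)^{-1}\xi\big)\big(\Gamma B(x)^{-1}\xi\big)^* .$$
Thus $W$ has rank at most one and vanishes outside $[-2,2]$. In Proposition 3.7, the operator $B(x)\oplus(\lambda_0-x)I$ is invertible for $x\notin\{\lambda_j\}$. So, at all such $x$, the new density tends to the old one as the perturbation tends to zero.

**Step 2: the sequence of realizations.** To realize $\{P_{2+i/2}\}$, take $\mathcal X=\mathbb C^2\oplus\mathbb C^8$, with $y=\sqrt2(-2,\frac12)$ and $y'=\sqrt2(1,0)$ in the first summand. Let $u$ be a unit vector with $\langle Ju,u\rangle=0$. Put $\Gamma y=cu$, $\Gamma y'=0$ and $\Gamma=cI$ on $\mathbb C^8$, and take $\lambda=0$, $\xi=0$. For small $c>0$, both parts of Proposition 3.6, starting from $A=0$, give a realization.

Now realize the families of Proposition 3.4 one after another. By Proposition 3.7, Step 1 and dominated convergence, we can ensure the following at every step $N$:

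1. $c/2<|u_j|<2c$ for all $j$.
2. The $\lambda_j$ lie in the interior of a compact set $E_N\subset E_{N-1}$ with $|E_N|\le2^{-N}$.
3. $\|W_{N+1}-W_N\|\le2^{-N}$ outside a set of measure $2^{-N}$.
4. $\int(\operatorname{Tr}W_N-\operatorname{Tr}W_{N+1})_+\le2^{-N}$.

By 3, $W_N$ converges almost everywhere to a matrix $W$ of rank at most one. By 4, $\int\operatorname{Tr}W\ge\int\operatorname{Tr}W_N-2^{1-N}$. Also $\int\operatorname{Tr}W_N\le8$. Fatou's lemma and Scheffé's lemma then show that $W_N\to W$ in $L^1$. The atoms of $\mathbf M_0^{(N)}$ have total trace at most $4c^2s_N(0)\to0$. Hence
$$\mathbf M_0^{(N)}\to W(x)\,dx\quad\text{in total variation}.$$

**Step 3: the limit.** The total mass of $\mathbf M_t^{(N)}$ does not depend on $t$, so (3.4) shows that $W\ne0$. Let $\mu_b$ be the normalization of $\operatorname{Tr}W\,dx$. Since $W$ has rank at most one, we can write $W\,dx=(\overline{f_i}f_j)_{i,j}\,d\mu_b$ with bounded Borel $f_j$.

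Let $H_t$ be the operator of Section 2.1 for these $f_j$, with $f_0(x)=x$. Its compressed resolvent satisfies the last identity in (3.3). Therefore, for each $t$, the measures $\operatorname{Tr}\mathbf M_t^{(N)}$ converge weakly to $\sum_j\|1_{(\cdot)}(H_t)f_j\|^2$. By (3.4), the closed set $E_N$ has mass at least $c^2s(t)/4$ at all later steps, and hence in the limit. With $E=\bigcap E_N$, we obtain
$$\sum_j\int_0^4\|1_E(H_t)f_j\|^2dt\ge\frac{c^2}4\int_0^4s(t)\,dt>0 .$$

Every bounded function is a linear combination of two unimodular functions. So $\int_0^4\|1_E(H_t)\omega\|^2dt>0$ for some unimodular $\omega$. Replacing each $f_j$ by $\bar\omega f_j$ conjugates $H_t$ by a unitary that takes $\omega$ to $1$. Doubling the $f_j$ then replaces $[0,4]$ by $[0,1]$. Now $\mu_p(E)>0$ by (2.1), and $\mu_p$ has no atoms by Proposition 2.2. ∎

## 4. Hölder Continuity of Polynomials Linear in $a$

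Fix $0<\alpha<1$ and a type $(n_+,n_-)$. Put $\rho=(2-\alpha)/\alpha$, $k=\min(n_+,n_-)$ and
$$(\kappa_1,\kappa_2)=\begin{cases}\big(\rho^{k+1},\ 1+2(\rho+\dots+\rho^k)\big)&\text{if }n_+\ne n_-,\\[2pt] \big(\rho^k/\alpha,\ 2(1+\rho+\dots+\rho^{k-1})/\alpha\big)&\text{if }n_+=n_-.\end{cases}$$

**Theorem 4.1.** Let $a\prec b$ and let $p$ be as in (1.1), of type $(n_+,n_-)$. If $\mu_a$ has a bounded density and the distribution of $f_0(b)$ is $\alpha$-Hölder, then
$$\operatorname{Hol}(\mu_p)\ge\frac1{\max(\kappa_1,\kappa_2)}.$$
Equality holds for $a$ uniform on $[0,1]$, $d\mu_b=\frac\alpha2|x|^{\alpha-1}dx$ on $[-1,1]$, $f_0(x)=x$ and suitable $f_1,\dots,f_n$.

**Remark 4.2.** If $\alpha\le1/2$, then $\rho\ge3$ and $\kappa_1\ge\kappa_2$, which gives the formula in the introduction. For every $\alpha$, a single term $f(b)af(b)^*$ can already lower the index from $\alpha$ to $\alpha/(2-\alpha)$.

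**Proposition 4.3.** Under the assumptions of Theorem 4.1, suppose that $\|v\|\lesssim1$ and $(H_0-\lambda)v=\Gamma^*c+e$, with $|c|\le r$ and $\|e\|\lesssim\epsilon$. Then $\|v\|_{L^1(\mu_b)}\lesssim\epsilon^{\alpha/2}+r^{1/\rho}$.

*Proof.* The set $D=\{|f_0-\lambda|\le\delta\}$ has measure $O(\delta^\alpha)$. By dyadic decomposition, $\int_{D^c}|f_0-\lambda|^{-j}d\mu_b\lesssim\delta^{\alpha-j}$ for $j=1,2$. Since the $f_j$ are bounded,
$$\|v\|_1\lesssim\delta^{\alpha/2}+r\delta^{\alpha-1}+\epsilon\delta^{\alpha/2-1}.$$
Take $\delta=\max(\epsilon,r^{2/(2-\alpha)})$. ∎

*Proof of Theorem 4.1.* **The estimate.** Let $I=[\lambda-\epsilon,\lambda+\epsilon]$ with $\epsilon\le1$. For $0<w\le1$, let $\tau\lesssim1$ be the Lebesgue measure of $\{t\in\operatorname{supp}\mu_a:\mu_t(I)\ge w\}$. We claim that
$$w^{\kappa_1}\tau^{\kappa_2}\lesssim\epsilon.\tag{4.1}$$
With $\theta=1/\max(\kappa_1,\kappa_2)$, this gives $w\tau\lesssim\epsilon^\theta$. Integrating over $w$ then yields $\mu_p(I)\lesssim\epsilon^\theta\log(2/\epsilon)$, as required.

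Assume that $\tau>0$. Choose $n+k+1$ non-zero points $t_i$ of the above set at mutual distances $\gtrsim\tau$. Let $v_i$ be the normalization of $1_I(H_{t_i})1$. Then $\langle v_i,1\rangle\ge\sqrt w$ and $\|(H_{t_i}-\lambda)v_i\|\le\epsilon$. From
$$(t_i-t_j)\langle Kv_i,v_j\rangle=\langle(H_{t_i}-\lambda)v_i,v_j\rangle-\langle v_i,(H_{t_j}-\lambda)v_j\rangle$$
we get $|\langle Kv_i,v_j\rangle|\le C\epsilon/\tau$ for $i\ne j$. This matrix has rank at most $n$, so no principal submatrix of order $n+1$ is strictly diagonally dominant. Hence at most $n$ diagonal entries exceed $nC\epsilon/\tau$ in modulus. Keep $k+1$ of the other indices.

Define $B:\mathbb C^{k+1}\to\mathbb C^n$ by $Bc=\sum c_it_i\Gamma v_i$. Then $\|B^*JB\|\lesssim\epsilon/\tau$. Let $r_m\lesssim1$ be the minimum of $|Bc|$ over unit vectors with at most $m$ non-zero coordinates. We show that
$$\sqrt w\lesssim\epsilon^{\alpha/2}+r_1^{1/\rho},\qquad\tau r_{m-1}\lesssim\epsilon^{\alpha/2}+r_m^{1/\rho}\quad(2\le m\le k+1).\tag{4.2}$$

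Let $c$ attain $r_m$, and put $v=\sum c_iv_i$. Then $(H_0-\lambda)v=-\Gamma^*JBc+O(\epsilon)$, so $\|v\|_1\lesssim\epsilon^{\alpha/2}+r_m^{1/\rho}$ by Proposition 4.3. For $m=1$ this is the first inequality. For $m\ge2$, the second is trivial if $c$ has fewer than $m$ non-zero coordinates. Otherwise, fix an index at which $|c_i|$ is largest, and choose another index $j$ in the support. The vector $c_i'=(1-t_j/t_i)c_i$ has smaller support, and satisfies $|c'|\gtrsim\tau$ and $Bc'=Bc-t_j\Gamma v$. This proves (4.2).

Suppose that $n_+\ne n_-$. Choose a unit $c$ for which the $k$ coordinates of $Bc$ with the minority sign vanish. Then $|Bc|^2=|\langle JBc,Bc\rangle|$, so $r_{k+1}\lesssim(\epsilon/\tau)^{1/2}$. Define $R_{k+1}=(\epsilon/\tau)^{1/2}$ and $R_{m-1}=R_m^{1/\rho}/\tau$. Since $1/\rho\le\alpha$, we have $R_m^{1/\rho}\gtrsim\epsilon^{\alpha/2}$ for all $m$. So (4.2) gives $r_m\lesssim R_m$ and $\sqrt w\lesssim R_1^{1/\rho}$. Unwinding the recursion,
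$$(\epsilon/\tau)^{1/2}\gtrsim\tau^{\rho+\dots+\rho^k}w^{\rho^{k+1}/2},$$
which is (4.1).

Suppose that $n_+=n_-=k$. We first show that $r_kr_{k+1}\lesssim\epsilon/\tau$, assuming as we may that $B$ is injective. Let $Z$ be a $k$-dimensional coordinate subspace. The spaces $JBZ$ and $\operatorname{Ran}B$ have dimensions $k$ and $k+1$ in $\mathbb C^{2k}$. So $JBc=Bc'\ne0$ for some $c\in Z$ and some $c'$, and
$$|Bc|^2=\langle JBc,Bc'\rangle\lesssim\frac\epsilon\tau|c||c'|\le\frac\epsilon\tau\,\frac{|Bc|^2}{r_kr_{k+1}} .$$
If $r_k>0$, then (4.2) gives $\tau r_k\lesssim\epsilon^{\alpha/2}+(\epsilon/(\tau r_k))^{1/\rho}$. Since $1/(1+\rho)=\alpha/2$, it follows that $\tau r_k\lesssim\epsilon^{\alpha/2}$. The same recursion, started at $R_k=\epsilon^{\alpha/2}/\tau$, gives
$$\epsilon^{\alpha/2}\gtrsim\tau^{1+\rho+\dots+\rho^{k-1}}w^{\rho^k/2},$$
which is again (4.1).

**The example.** Since we may take $f_j=0$ and replace $(p,b)$ by $(-p,-b)$, it suffices to treat the types $(k,k)$ and $(k,k+1)$.

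Define $w_N$, $\tau_N$ and $\epsilon_N=w_N^{\kappa_1}\tau_N^{\kappa_2}$ recursively. Let $w_1=1/8$ and $w_{N+1}=\epsilon_N^4/2$. Let $\tau_N=1/8$ for odd $N$, and $\tau_N=w_N^N$ for even $N$. Define scales $\delta_m=\delta_{m,N}$, $0\le m\le k$, by
$$\delta_k^\alpha=w_N,\qquad\delta_{m-1}^{\alpha/2}=\tau_N\,\delta_m^{1-\alpha/2}.$$
Then $\epsilon_N=\delta_0$ for type $(k,k)$, and $\epsilon_N=\tau_N\delta_0^{2-\alpha}$ for type $(k,k+1)$. The sets $A_{m,N}=\{\delta_{m,N}\le|x|\le2\delta_{m,N}\}$ are disjoint subsets of $[-\frac14,\frac14]$.

Put $A_m=\bigcup_NA_{m,N}$, and define
$$g_m=\operatorname{sgn}(x)1_{A_m},\qquad h_m=1_{A_{m-1}}+\frac{|x|\,1_{A_m}}{\mu_b(A_m)}\qquad(1\le m\le k),$$
$$g_0=\operatorname{sgn}(x)1_{A_0}+\gamma1_{[1/2,1]},\qquad\text{where }\gamma>0\text{ and }\gamma^2\int_{1/2}^1x^{-1}d\mu_b=1 .$$
For type $(k,k)$, let $K=-\sum_{m=1}^k(g_mh_m^*+h_mg_m^*)$. For type $(k,k+1)$, subtract $g_0g_0^*$ as well. These have the stated types because
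$$gh^*+hg^*=\tfrac12(g+h)(g+h)^*-\tfrac12(g-h)(g-h)^*.\tag{4.3}$$

Fix $N$ and drop it from the scales. Let $\chi$ be the indicator of $\{|x|\ge\delta_0\}$. The sets of later generations have total measure at most $\epsilon^4$. Put $Y_m=\chi g_m/x$, except that $Y_0=1_{A_{0,N}}/|x|$ for type $(k,k)$. These functions are non-negative, and
$$\|Y_m\|\asymp\delta_m^{\alpha/2-1},\qquad\Lambda_m:=\int_{A_m}Y_m\,d\mu_b\asymp\delta_m^{\alpha-1}.$$
By parity and disjointness, the only non-zero pairings of the $Y_m$ with the functions in $K$ are
$$\langle Y_{m-1},h_m\rangle=\Lambda_{m-1},\qquad\langle Y_m,h_m\rangle=1+O(\epsilon^4),$$
and $\langle Y_0,g_0\rangle=1$ for type $(k,k+1)$.

For $t\in[1-2\tau,1-\tau]$, set
$$c_k=\delta_k^{1-\alpha/2},\qquad c_{m-1}=\frac{1-t}{t\Lambda_{m-1}}\,c_m,\qquad v=\sum_{m=0}^kc_mY_m .$$
Then $c_m\asymp\delta_m^{1-\alpha/2}$, so $\|v\|\lesssim1$ and $\langle v,1\rangle\ge c_k\Lambda_k\asymp\sqrt w$. Up to an error of norm $O(\epsilon^2)$, the coefficient of $g_m$ in $H_tv$, for $m\ge1$, is $c_m-t(c_{m-1}\Lambda_{m-1}+c_m)=0$.

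For type $(k,k)$, what remains is $c_0xY_0$, of norm $\asymp\delta_0=\epsilon$. For type $(k,k+1)$, what remains is $(1-t)c_0g_0$. We cancel it by adding to $v$ the odd function
$$v'=\frac{(1-t)c_0}{t\,\mu_b(A_{0,N})}\operatorname{sgn}(x)1_{A_{0,N}} .$$
Indeed, $tKv'=-(1-t)c_0g_0$, $\ \langle v',1\rangle=0$, $\ \|v'\|\lesssim1$ and $\|xv'\|\asymp\tau\delta_0^{2-\alpha}=\epsilon$.

If $\mu_p$ is $\theta$-Hölder, Proposition 2.3 now gives $w_N\tau_N\lesssim(w_N^{\kappa_1}\tau_N^{\kappa_2})^\theta$. Odd $N$ force $\theta\le1/\kappa_1$, and even $N$ force $\theta\le1/\kappa_2$. ∎

## 5. Hölder Continuity of Polynomials of Degree $d$

We now consider ordinary non-commutative polynomials $p(a,b)$. An atom at $p(0,0)$ cannot be excluded, as $aba$ with $\varphi(b)=0$ shows. Let $\theta_d$ be the infimum of $\operatorname{Hol}(\mu_p|_{\mathbb R\setminus\{p(0,0)\}})$ over all self-adjoint $p$ of degree at most $d$, and all $a\prec b$ with bounded densities.

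**Theorem 5.1.** For every $d\ge1$,
$$\frac{6^{-d}}{46d^2}\le\theta_d\le6\cdot3^{-d/4}.$$
More precisely, let $k\ge1$, let $\ell\geq1$ be odd, and let $\mu_a$ have a density bounded below on $[1/2,1]$. There are a self-adjoint $p$ of degree at most $4\ell(k+1)+2$ and a distribution $\mu_b$ with a bounded density, of class $C^{\ell-2}$ if $\ell\ge3$, such that $\mu_p$ has no atoms and
$$\operatorname{Hol}(\mu_p)\le\frac1{2\cdot3^k}.$$

**Remark 5.2.** Thus no finite amount of smoothness of the densities prevents exponential decay. We do not determine the exact exponential rate.

We first prepare the lower bound on $\theta_d$, so assume that both densities are bounded. Let $V\subset L^2(\mu_b)$ be the space of polynomials of degree less than $d$, and let $\Pi$ be the projection onto $V$. Then $\|\Pi v\|\lesssim\|v\|_1$. We have $H_t=q+K(t)$, where $q(x)=p(0,x)$. Here $K(t)=\Pi K(t)\Pi$ is a polynomial in $t$ of degree at most $d$, and $K(0)=0$.

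Suppose that $q$ is not constant. After scaling $p$, assume that $\|H_t\|\le1/4$ for $t\in\operatorname{supp}\mu_a\cup\{0\}$. Let $z=\lambda+i\epsilon$, with $|\lambda|\le1/4$ and $0<\epsilon\le1/4$, and put $U=(q-z)^{-1}V$. Choose an orthonormal basis $e_1,\dots,e_d$ of $U$ such that the vectors $(q-z)e_i$ are orthogonal, with norms
$$0<\sigma_1\le\dots\le\sigma_d\le\sigma_{d+1}:=1 .$$
Let $U_m=\operatorname{span}(e_1,\dots,e_m)$ and $\eta_m=\sup\{\|v\|_1:v\in U_m,\ \|v\|\le1\}$, so that $\eta_0=0$.

**Proposition 5.3.** For $0\le m<m+j\le d$, uniformly in $z$,
$$\eta_{m+j}^{2j+1}\lesssim\eta_m+\sigma_{m+j}/\sigma_{m+j+1}.$$

*Proof.* Denote the right side by $\Delta$. Let $v\in U_{m+j}$ be a unit vector and $g=(q-z)v$, so that $\|g\|\le\sigma_{m+j}$. For a polynomial $h$ of degree at most $j$, division by $q-z$ gives
$$hv=h_1+v_1,\qquad v_1\in U,\qquad\|h_1\|+\|(q-z)v_1\|\lesssim\|h\|\,\sigma_{m+j},$$
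with $v_1$ linear in $h$. Choose $h$ of norm one such that $v_1\perp e_{m+1},\dots,e_{m+j}$.

Then $\|v_1\|\lesssim1$, so the component of $v_1$ in $U_m$ has $L^1$ norm $O(\eta_m)$. Its component orthogonal to $U_{m+j}$ has norm $O(\sigma_{m+j}/\sigma_{m+j+1})$. Hence $\|hv\|_1\lesssim\Delta$. Split according to whether $|h|\le s^j$. By (2.2) and the bounded density of $\mu_b$, we get $\|v\|_1\lesssim s^{1/2}+s^{-j}\Delta$. Take $s=\Delta^{2/(2j+1)}$. ∎

*Proof of Theorem 5.1.* **The lower bound.** Let $I=[\lambda-\epsilon,\lambda+\epsilon]$, and suppose first that $q$ is not constant. Let $m$ be the largest index in $\{0,\dots,d\}$ with $\eta_m\le\epsilon^{6^{-m}/2}$, and put $\gamma=6^{-m}/2$.

For $1\le j\le d-m$, we have $\eta_{m+j}>\epsilon^{\gamma6^{-j}}$ and $(2j+1)6^{-j}\le1/2$. So, for small $\epsilon$, the term $\eta_m$ in Proposition 5.3 can be absorbed, and
$$\sigma_{m+j}/\sigma_{m+j+1}\gtrsim\epsilon^{\gamma(2j+1)6^{-j}} .$$
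Since $\sum_{j\ge1}j(2j+1)6^{-j}=114/125$, it follows that
$$\Sigma:=\prod_{i=m+1}^d\sigma_i=\prod_{j=1}^{d-m}\Big(\frac{\sigma_{m+j}}{\sigma_{m+j+1}}\Big)^j\gtrsim\epsilon^{114\gamma/125}.$$

Let $v=\epsilon(H_t-z)^{-1}1$. Then $\|v\|\le1$ and $\mu_t(I)\le2|\langle v,1\rangle|\le2\|\Pi v\|$. Also $(q-z)v=\epsilon-K(t)\Pi v\in V$, so $v\in U$. Let $v'$ be the component of $v$ in $U_m$. Let $R:V\to U$ be division by $q-z$ followed by the projection onto $U\ominus U_m$. Then
$$(I_V+\Pi RK(t))\,\Pi v=\Pi v'+\epsilon\,\Pi R1 .$$
The non-zero singular values of $R$ are the $1/\sigma_i$ with $i>m$. Hence the adjugate of $I_V+\Pi RK(t)$ has norm $O(1/\Sigma)$. Its determinant $D(t)$ is a polynomial of degree at most $d^2$ with $D(0)=1$. By Cramer's rule,
$$|D(t)|\,\mu_t(I)\lesssim\frac{\eta_m+\epsilon/\Sigma}{\Sigma}\lesssim\epsilon^{11\gamma/125}\le\epsilon^\beta,\qquad\beta=6^{-d}/23 .$$
By (2.1) and (2.2), $\mu_p(I)\lesssim s+\epsilon^\beta s^{-d^2}$ for all $s>0$. Taking $s=\epsilon^{\beta/(d^2+1)}$ gives the bound.

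If $q$ is constant, we may take $q=0$, so that $H_t=K(t)$ acts on $V$. Write $\det(z-K(t))=z^mQ(t,z)$ with $m$ maximal. The polynomial $Q(\cdot,z)$ is non-zero for every $z$: for $z\ne0$ because $K(0)=0$, and for $z=0$ by maximality. By compactness, its coefficient norm is bounded below for bounded $z$. If $K(t)$ has a non-zero eigenvalue in $I$, then $|Q(t,\lambda)|\lesssim\epsilon$. So (2.2) gives $\mu_p(I\setminus\{0\})\lesssim\epsilon^{1/d^2}$.

**The example.** We take $\mu_b$ symmetric and specify the distribution $\nu$ of $y=x^2$. Let $y_j=j+1$ for $0\le j\le k$. Define scales by
$$\delta_{k,1}=1/8,\qquad\delta_{j-1,N}=\delta_{j,N}^3,\qquad\delta_{k,N+1}=\delta_{0,N}^{4\ell}.$$
Fix a non-zero smooth even $\phi\ge0$ supported in $\{1\le|y|\le2\}$. Let $\nu_*$ be the sum of the disjoint bumps
$$\delta_{j,N}^{\ell-1}\,\phi\big((y-y_j)/\delta_{j,N}\big)\,dy,\qquad0\le j\le k,\quad N\ge1 .$$
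The bump $(j,N)$ has mass $\asymp\delta_{j,N}^\ell$. The density of $\nu_*$ is bounded, and of class $C^{\ell-2}$ if $\ell\ge3$. The measure $\nu$ will be the normalized sum of $\nu_*$ and a smooth positive measure supported in $(k+2,k+3)$.

Put
$$q(x)=x\prod_{i=0}^k(y-y_i)^{2\ell},\qquad g_j(x)=x\prod_{i<j}(y-y_i)^{2\ell},\qquad\Phi_j=\frac{g_j}q=\prod_{i\ge j}(y-y_i)^{-2\ell}.$$
For $0\le l<k$, we seek a real polynomial $h_l=R_l(y)\prod_{i>l}(y-y_i)^\ell$ with
$$\deg R_l\le k-l,\qquad R_l(y_l)=1,\qquad\int h_l\Phi_j\,d\nu=0\quad(l<j\le k).\tag{5.1}$$
These integrals are summed bump by bump. Their integrands have poles of order at most $\ell$. Since $\ell$ is odd, the term of order $\ell$ integrates to zero on each bump, so a bump of scale $\delta$ contributes $O(\delta)$.

Write $R_l=1+(y-y_l)\widetilde R_l$. Then (5.1) is a square linear system with matrix
$$\Big(\int y^m\Psi_j\,d\nu\Big)_{0\le m<k-l,\ l<j\le k},\qquad\Psi_j=(y-y_l)\,\Phi_j\prod_{i>l}(y-y_i)^\ell .$$
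The $\Psi_j$ are linearly independent rational functions. So there are $k-l$ points of $(k+2,k+3)$ at which their evaluation matrix is invertible. For the sum of the point masses at these points, our matrix is the product of that matrix and a Vandermonde matrix. It is therefore invertible, and remains so for a smooth approximation $\nu_l$.

For $\nu_*+\sum s_l\nu_l$, the $l$-th determinant is thus a non-zero polynomial in $(s_0,\dots,s_{k-1})$. Choose positive $s_l$ for which all these determinants are non-zero, and normalize to obtain $\nu$. Then (5.1) is solvable.

Now set
$$p=q(b)-\sum_{j=1}^k\big(g_j(b)\,a\,h_{j-1}(b^2)+h_{j-1}(b^2)\,a\,g_j(b)\big).$$
The $j$-th summand has degree at most $(4\ell j+1)+1+4\ell(k-j+1)$, so $\deg p\le4\ell(k+1)+2$. By (4.3), $p$ has the form (1.1), and $\mu_p$ has no atoms by Proposition 2.2.

Fix a large $N$ and write $m_j=\delta_{j,N}^\ell$, so that $m_{j-1}=m_j^3$. For $j\ge1$, let $Y_j$ be $\Phi_j$ with the bumps of generations later than $N$ removed. Let $Y_0$ be $\Phi_0$ restricted to the bump $(0,N)$. We regard these as even functions of $x$. Then
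$$\|Y_j\|\asymp m_j^{-3/2},\qquad\langle Y_j,1\rangle=\|Y_j\|_1\asymp m_j^{-1},$$
$$\|qY_0\|\asymp m_0^{1/2},\qquad\|qY_j-g_j\|\lesssim m_0^2\quad(j\ge1).$$
The numbers $T_{lj}=\langle Y_j,h_l\rangle$ satisfy
$$|T_{ll}|\asymp m_l^{-1},\qquad|T_{lj}|\lesssim m_j^{-1}\ \ (j<l),\qquad|T_{lj}|\lesssim m_0^2\ \ (j>l).$$
The first estimate holds because $h_l(y_l)\ne0$, so that the bump $(l,N)$ dominates. The last follows from (5.1), because the removed bumps contribute $O(\delta_{k,N+1})$.

For $t\in[1/2,1]$, define
$$c_0=m_0^{3/2},\qquad c_j=t\sum_{i<j}T_{j-1,i}\,c_i,\qquad v=\sum_{j=0}^kc_jY_j .$$
By induction, the term $i=j-1$ dominates and $|c_j|\asymp m_{j-1}^{1/2}=m_j^{3/2}$. Hence $\|v\|\lesssim1$ and $|\langle v,1\rangle|^2\asymp m_k$. Since $v$ is even and the $g_j$ are odd, $\langle v,g_j\rangle=0$. Therefore
$$H_tv=c_0\,qY_0+\sum_{j=1}^k\Big(c_j\,qY_j-t\,g_j\sum_{i=0}^kT_{j-1,i}c_i\Big)$$
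has norm $O(m_0^2)=O(m_k^{2\cdot3^k})$. Letting $N\to\infty$ in Proposition 2.3 gives $\operatorname{Hol}(\mu_p)\le1/(2\cdot3^k)$.

For $d\ge10$, take $\ell=1$ and $k=\lfloor(d-6)/4\rfloor$. This gives $\theta_d\le\frac12\,3^{-(d-9)/4}\le6\cdot3^{-d/4}$. For $2\le d\le9$, the polynomial $b^2$ with $b$ uniform on $[0,1]$ gives $\theta_d\le1/2\le6\cdot3^{-d/4}$. For $d=1$ the upper bound is trivial. ∎
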